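\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\Pop}{\mathcal{N}}
\newcommand{\Cases}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MAD}{\operatorname{MAD}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\begin{document}
\title{A Sharp Diversity Threshold for the Worst-Case Running Time of Dynamic $\epsilon$-Lexicase Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Diversity Threshold for Dynamic $\epsilon$-Lexicase Selection}
\institute{}
\maketitle

\begin{abstract}
Consider $N$ individuals and $C$ training cases, and suppose that among any $k$ individuals there are two that differ on at least an $\eps$-fraction of the cases. Helmuth, Lengler and La~Cava proved that lexicase selection then takes expected time $O(N+C)$ for fixed $\eps$ and $k$, and left open whether this extends to dynamic and semi-dynamic $\epsilon$-lexicase selection. We show that it extends to the dynamic variant if and only if $\eps>1/2$. In particular, we construct populations with $N=2C$ in which any two individuals differ on at least half of the cases, and yet every run needs at least $NC/2$ evaluations. For fixed $\eps<1/2$, $k\le N$ and $C\ge 20N/\eps$, we determine the worst case to be $\Theta(N^2/(\eps\log N)+(k-2)C)$. The slow populations have many tied losses, which we show to be necessary. We also find the exact threshold for the semi-dynamic variant with bounded tolerances.
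\end{abstract}

\section{Introduction}

Lexicase selection~\cite{spector,helmuth15} chooses a parent by filtering the population through the training cases in random order. For numerical losses, as in symbolic regression, it is usually replaced by $\epsilon$-lexicase selection~\cite{lacava16}, in which an individual passes a case if its loss is within some tolerance of the best loss. The standard tolerance is the median absolute deviation of the losses. La~Cava et al.~\cite{lacava19} distinguish three variants. The \emph{static} variant computes the best loss and the tolerance on the whole population. The \emph{semi-dynamic} variant takes the best loss from the current candidate pool, and the \emph{dynamic} variant takes both quantities from the pool.

With $N$ individuals and $C$ cases, each of these methods selects a parent in time $O(NC)$, and they are typically much faster in experiments~\cite{lacava19}. Helmuth, Lengler and La~Cava~\cite{hll} gave an explanation in terms of diversity. They introduced the $\eps$-Cluster Similarity $k$ of a population, and proved that plain lexicase selection needs at most
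\begin{equation}\label{eq:hll}
4N/\eps+2kC
\end{equation}
evaluations in expectation~\cite[Theorem~2]{hll}. This also covers the static variant, which is plain lexicase selection on binarized losses. They suggested that the result might carry over to the other two variants, but left this open. Later work has studied the hardness of computing selection probabilities~\cite{dolson}, faster modifications of the selection scheme~\cite{ding22,ding23}, and other choices of the tolerance~\cite{aldeia}. To our knowledge, $O(NC)$ has remained the only running time bound for the dynamic and semi-dynamic variants.

In this paper we determine how far the diversity guarantee can be extended. For the dynamic variant, it fails completely up to $\eps=1/2$. Beyond this value it holds, but with a dependence on $k$ that is necessarily worse than in~\eqref{eq:hll}.

\subsection{Our contributions}

All results concern the number of evaluations needed to select one parent. The first three concern the dynamic variant.
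\begin{enumerate}
\item We prove that $\eps=1/2$ is a sharp threshold. There are populations with $\eps=1/2$, $k=2$ and $N=2C$ on which every run takes at least $N^2/4$ evaluations, where~\eqref{eq:hll} would give $10N$ (Theorem~\ref{thm:hadamard}). For $\eps=1/2+\gamma$ with $\gamma>0$, the expectation is at most $16N/\gamma+k^{\lceil 1/\gamma\rceil}C$ (Corollary~\ref{cor:upper}).
\item We determine the worst case below the threshold, apart from a constant-factor window of values of $C$ (Theorem~\ref{thm:below}). Let $\eps$ be bounded away from $1/2$, let $N\ge k$ be large, and let $C$ be at least a suitable multiple of $\log N$. Then the worst case is $\Theta(NC)$ if $\eps C\le N/40$, and it is $\Theta(N^2/(\eps\log N)+(k-2)C)$ if $\eps C\ge 20N$.
\item We show that above the threshold both the factor $1/\gamma$ and the exponent $1/\gamma$ have the optimal order as $\gamma\to0$. Moreover, there is no $\eps<1$ for which a bound $O(N+kC)$ holds (Theorem~\ref{thm:above}).
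\item For the semi-dynamic variant with tolerances at most $\tau$, where losses count as different if they are at least $\delta>0$ apart, we prove that the threshold is $1-1/(\lfloor\tau/\delta\rfloor+1)$ (Corollary~\ref{cor:upper} and Theorem~\ref{thm:semi}).
\end{enumerate}
The analysis also yields a repair. If the dynamic variant rejects the individuals that lie exactly on the boundary of a positive tolerance, then~\eqref{eq:hll} holds for all $\eps$, up to the constants (Corollary~\ref{cor:upper}).

\section{Preliminaries}

\subsection{$\epsilon$-Lexicase Selection}

Let $\Pop$ be a population of $N\ge2$ individuals, let $\Cases$ be a set of $C$ training cases, and let $L(u,c)\in\mathbb R$ be the loss of individual $u$ on case $c$. As in~\cite{hll}, no two individuals have the same loss on all cases. We write $[n]=\{1,\dots,n\}$.

The median of a list of numbers is its middle value, or the mean of the two middle values if the length is even. For $P\subseteq\Pop$ and $c\in\Cases$, let $\mu$ be the median of the losses $L(u,c)$, $u\in P$. The \emph{median absolute deviation} $\MAD(P,c)$ is the median of the deviations $|L(u,c)-\mu|$, $u\in P$.

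We use the algorithms of~\cite[Algorithms~3 and~4]{lacava19}. The candidate pool is initially $P_0=\Pop$. As long as $|P_t|>1$ and some case is unused, an unused case $c$ is drawn uniformly at random, and the pool becomes
\[
P_{t+1}=\Big\{u\in P_t \;\Big|\; L(u,c)\le \min_{v\in P_t}L(v,c)+\tau(P_t,c)\Big\}.
\]
In the end, a random member of the pool is returned. The dynamic variant uses the tolerance $\tau(P,c)=\MAD(P,c)$. The semi-dynamic variant uses a tolerance that does not depend on $P$, by default $\MAD(\Pop,c)$. The letter $\epsilon$ in the name of the method refers to this tolerance and is unrelated to the parameter $\eps$.

Let $T\le C$ be the number of steps and $X_t=|P_t|$. The number of \emph{evaluations} is $M=\sum_{t<T}X_t$. Since medians can be found in linear time, the running time is proportional to $M$. We write $s(P,c)$ for the number of individuals that case $c$ removes from the pool $P$.

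\subsection{$\eps$-Cluster Similarity}

The following is \cite[Definitions~1 and~2]{hll}, with discrete losses included as $\delta=0$.

\begin{definition}[$\eps$-Cluster Similarity]
Let $\delta\ge0$ and $0<\eps\le1$. A case \emph{separates} two individuals if their losses on it are unequal and at least $\delta$ apart. Their \emph{$\delta$-distance} is the number of cases that separate them, and they are \emph{far} if this number is at least $\eps C$. The \emph{$\eps$-Cluster Similarity} is the least $k\ge2$ such that every set of $k$ individuals contains a far pair.
\end{definition}

Thus $k=2$ is the highest level of diversity, at which all pairs are far. For the dynamic variant we take $\delta=0$, which loses nothing. The upper bounds carry over to $\delta>0$, since the assumption only becomes stronger. The lower bounds use integer losses, so they carry over after multiplying all losses by $\delta$, which does not affect the algorithm.

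\section{Theoretical Result: Linear running time has a sharp diversity threshold}

\subsection{Preliminaries}

We use the following standard facts, see~\cite{as,es}.
\begin{itemize}
\item (Tur\'an) A graph with at most $r$ vertices and no clique of size $q+1$ has at most $(1-1/q)r^2/2$ edges.
\item (Erd\H{o}s--Szekeres) A graph with at least $\binom{k+r-2}{r-1}$ vertices has a clique of size $r$ or an independent set of size $k$. This number is at most $k^{r-1}$.
\item (Hoeffding) A sum of $n$ independent indicator variables exceeds its mean by $\eta n$ or more with probability at most $e^{-2\eta^2n}$, and likewise for the lower tail.
\item (Harris) For increasing events of independent indicator variables, the probability that all occur is at least the product of their probabilities.
\end{itemize}

Our first lemma describes a single step of the dynamic variant. The step either halves the pool, or acts as in plain lexicase selection, or finds the pool split into two large groups of tied individuals.

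\begin{lemma}\label{lem:step}
Let $P$ be a pool of size $n\ge2$, and let $a$, $\mu$ and $b$ be the minimum, median and maximum of its losses on a case $c$. Let $D=\MAD(P,c)$, and let $s=s(P,c)$ under the dynamic variant.
\begin{enumerate}
\item[(a)] We have $a+D\le\mu$ and $a+D\le(a+b)/2$. In particular, if $a<b$, then all individuals with loss $b$ are removed.
\item[(b)] If $D>0$ and $s<n/2$, then $a+D=\mu$, and each of the two values $a<\mu$ is the loss of at least $n/2-s$ individuals in $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x_1\le\dots\le x_n$ be the losses and $j=\lfloor n/2\rfloor+1$. Each of $x_1,\dots,x_j$ deviates from $\mu$ by at most $\mu-a$. This is clear for values up to $\mu$. The only other possibility is $x_j$ for even $n$, and then $x_j-\mu=\mu-x_{j-1}$. Hence $D\le\mu-a$. By symmetry $D\le b-\mu$, and adding the two gives $D\le(b-a)/2$.

(b) At least $n/2$ individuals have loss at least $\mu$. If $a+D<\mu$, all of them would be removed. So $a+D=\mu$, exactly the individuals with loss above $\mu$ are removed, and at least $n/2-s$ have loss $\mu$. Moreover, at least $n/2$ individuals have deviation at least $D$. Each of them either has loss $\mu-D=a$, or has loss at least $\mu+D$ and is removed.
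\end{proof}

Conversely, two balanced groups protect each other as soon as there is an outlier.

\begin{lemma}\label{lem:stall}
Suppose that on case $c$ the pool splits into three groups with loss $0$, loss $1$, and loss at least $2$, and that each group is less than half of the pool. Then the dynamic variant removes exactly the third group.
\end{lemma}
\begin{proof}
No group is empty, so the minimum is $0$. Less than half of the losses are below $1$, and less than half are above $1$, so the median is $1$. Deviations below $1$ occur only in the second group, and deviations above $1$ only in the third. So the tolerance is $1$.
\end{proof}

\subsection{Diverse populations can be slow}

We now build populations to which Lemma~\ref{lem:stall} applies step after step. To keep the groups balanced, individuals come in complementary pairs that are removed together.

\begin{definition}[Paired Population]
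Let $\Cases=[C]$ and $m\le C$. Given $x^1,\dots,x^h\in\{0,1\}^m$ and $S_1,\dots,S_m\subseteq[h]$, the \emph{paired population} consists of the $2h$ individuals $(i,\sigma)\in[h]\times\{0,1\}$ with losses
\[
L((i,\sigma),c)=(x^i_c\oplus\sigma)+2\cdot\mathbf 1[i\in S_c]\qquad\text{for }c\le m,
\]
and with loss $0$ for $c>m$. The cases $c\le m$ are \emph{active}. A sequence of subsets of $[h]$ is \emph{fresh} if each set has an element that is in none of its predecessors, and the union of all sets has size at most $h/4$.
\end{definition}

The bit $x^i_c\oplus\sigma$ is the parity of the loss. So the distance of two individuals is at least the Hamming distance of their vectors, where $x^i$ is complemented if $\sigma=1$.

\begin{lemma}\label{lem:paired}
Consider the dynamic variant on a paired population.
\begin{enumerate}
\item[(a)] If the pool is $I\times\{0,1\}$ and $c$ is an active case with $0<|S_c\cap I|<|I|/2$, then the next pool is $(I\setminus S_c)\times\{0,1\}$.
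\item[(b)] If the sets of the first $\ell$ active cases in the random order form a fresh sequence, then the pool has size at least $3h/2$ up to and including the $\ell$-th active case. If $\ell=m$, this holds for all $C$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
With $j=|S_c\cap I|$, the groups in Lemma~\ref{lem:stall} have sizes $|I|-j$, $|I|-j$ and $2j$, which gives (a). Part (b) follows by induction: inactive cases remove nobody, and on active cases $0<j\le h/4$ and $|I|\ge3h/4$.
\end{proof}

\begin{theorem}\label{thm:hadamard}
Let $C\ge4$ be a power of two. There is a population of size $N=2C$ with losses in $\{0,1,2,3\}$ and $\frac12$-Cluster Similarity $2$ on which every run of dynamic $\epsilon$-lexicase selection has $M\ge NC/2$.
\end{theorem}
\begin{proof}
Let $h=m=C$. Let $x^1,\dots,x^C$ be the rows of a Hadamard matrix, written with entries $0$ and $1$, and let $S_c=\{c\}$. Different rows have Hamming distance exactly $C/2$. Hence any two individuals of the paired population have distance at least $C/2$. By Lemma~\ref{lem:paired}(a), case $c$ removes exactly the pair $c$ as long as at least three pairs are left. Therefore $M\ge\sum_{j=2}^C2j=C^2+C-2\ge NC/2$.
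\end{proof}

\subsection{Large distances lead to small running times}

The proof of~\eqref{eq:hll} rests on the fact that two individuals cannot both survive a case that separates them. We replace this by a weaker property, which all the variants in question share. For $Q\subseteq\Pop$, let $z_c(Q)$ be the least number of individuals that must be deleted from $Q$ so that no $q+1$ of the rest are pairwise separated by $c$. We say that a filtering rule has \emph{width} $q$ if $z_c(P)\le2s(P,c)$ for all pools $P$ and cases $c$. The next proof combines this property with the double counting behind the Plotkin bound~\cite{plotkin}.

\begin{theorem}\label{thm:upper}
Consider a filtering rule of width $q\ge1$, and a population with $\eps$-Cluster Similarity at most $k$, where $\eps=1-1/q+\gamma$ and $\gamma>0$. Then
\[
E[M]\le\frac{16N}{\gamma}+k^{r-1}C,\qquad\text{where } r-1=\max\Big\{1,\Big\lceil\frac{2(1-1/q)}{\gamma}\Big\rceil\Big\}.
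\]
\end{theorem}
\begin{proof}
Let $G$ be a set of $r$ pairwise far individuals. By Tur\'an's theorem, a case $c$ separates at most $(1-1/q)r^2/2+(r-1)z_c(G)$ pairs in $G$. Summed over all cases, the number of separated pairs is at least $\eps Cr(r-1)/2$. Hence
\[
\sum_{c\in\Cases}z_c(G)\ge\frac{rC}{2}\Big(\gamma-\frac{1-1/q}{r-1}\Big)\ge\frac{\gamma C}{4}\,|G|.
\]
Let $R=k^{r-1}$. By the Erd\H{o}s--Szekeres bound, any $R$ individuals contain such a set $G$. So we can greedily cover all but at most $R$ members of any pool $P$ by disjoint sets of this kind. A valid deletion set for $P$ restricts to a valid one for each subset. Thus $z_c$ is monotone, and superadditive on disjoint sets, and we obtain
\[
\sum_{c\in\Cases}z_c(P)\ge\frac{\gamma C}{4}(|P|-R).
\]

Now consider a time $t<T$. If $c$ was drawn at time $i<t$, then $z_c(P_t)\le z_c(P_i)\le2(X_i-X_{i+1})$. So the used cases contribute at most $2N$ to the sum for $P_t$. Let $\Cases'$ be the set of unused cases. Given the history $\mathcal F_t$,
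\begin{align*}
E[X_t-X_{t+1}\mid\mathcal F_t]&=\frac1{|\Cases'|}\sum_{c\in\Cases'}s(P_t,c)\\
&\ge\frac1{2C}\sum_{c\in\Cases'}z_c(P_t)\ge\frac\gamma8(X_t-R)-\frac NC .
\end{align*}
We multiply by the indicator of $t<T$, take expectations, and sum over $t=0,\dots,C-1$. The left side telescopes to at most $N$. So $N\ge\frac\gamma8(E[M]-RC)-N$, as claimed.
\end{proof}

The \emph{strict} dynamic variant keeps an individual if its loss is minimal in the pool, or is strictly less than the minimum plus $\MAD(P,c)$.

\begin{corollary}\label{cor:upper}
Let the population have $\eps$-Cluster Similarity at most $k$.
\begin{enumerate}
\item[(a)] If $\eps=1/2+\gamma$ with $\gamma>0$, then the dynamic variant satisfies $E[M]\le16N/\gamma+k^{\lceil1/\gamma\rceil}C$.
\item[(b)] For every $\eps>0$, the strict dynamic variant satisfies $E[M]\le16N/\eps+kC$.
\item[(c)] Consider the semi-dynamic variant with all tolerances at most $\tau$. Let the similarity refer to $\delta$-distance with $\delta>0$, and let $q=\lfloor\tau/\delta\rfloor+1$. If $\eps>1-1/q$, then the bound of Theorem~\ref{thm:upper} holds. In particular, $E[M]=O(N+C)$ for fixed $\eps$, $q$ and $k$.
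\end{enumerate}
\end{corollary}
\begin{proof}
We check the widths, in the notation of Lemma~\ref{lem:step}.

(a) The width is $2$. If $s\ge n/2$, there is nothing to show. If $D=0$, all survivors have the same loss. Otherwise all but at most $2s$ members of $P$ have loss $a$ or $\mu$, by Lemma~\ref{lem:step}(b).

(b) The width is $1$. If $D=0$, all survivors have the same loss. If $D>0$, they all have loss below $a+D\le\mu$, so $s\ge n/2$.

(c) The width is $q$. The losses of the survivors lie in an interval of length $\tau<q\delta$, which cannot contain $q+1$ values that are pairwise at least $\delta$ apart.
\end{proof}

Theorem~\ref{thm:hadamard} and part (a) establish the threshold: for fixed $\eps$ and $k\ge2$, the dynamic variant takes expected time $O(N+C)$ on all populations of $\eps$-Cluster Similarity at most $k$ if and only if $\eps>1/2$. The condition in part (c) is sharp as well. It is vacuous for $\tau<\delta$, and otherwise we have the following example.

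\begin{theorem}\label{thm:semi}
Let $\tau\ge\delta>0$ and $q=\lfloor\tau/\delta\rfloor+1$. For every $n\ge2$ there is a population with $N=2n+3$ and $C=q^n$ in which all $\delta$-distances are at least $(1-1/q)C$, and $\MAD(\Pop,c)=\tau$ for all $c$, such that every run of the semi-dynamic variant with this tolerance has $M\ge nC$.
\end{theorem}
\begin{proof}
The cases are the maps $c\colon[n]\to\{0,\dots,q-1\}$. For $i\in[n]$, individual $u_i$ has loss $\delta c(i)\in[0,\tau]$, and individual $v_i$ has loss $3\tau+\delta c(i)$. Three further individuals have the constant losses $2\tau$, $3\tau$ and $4\tau$. On each case the median is $3\tau$. The $u_i$ have deviation at least $2\tau$. The other $n+3$ deviations are at most $\tau$, and at least two of them equal $\tau$. So the $(n+2)$-th smallest deviation is $\tau$.

The pairs $u_i,u_j$ and $v_i,v_j$ are separated whenever $c(i)\ne c(j)$. The individual $v_i$ is separated from the constant $3\tau$ whenever $c(i)\neq0$, and from the constant $4\tau$ whenever $c(i)\ne q-1$. Each of these conditions holds for $(1-1/q)C$ cases. All other pairs are separated by every case. Finally, the $u_i$ are never removed, because all losses are non-negative and theirs are at most $\tau$.
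\end{proof}

\section{The Worst Case Below the Threshold}

From now on we consider only the dynamic variant. Let $W=W(N,C,\eps,k)$ be the maximum of $E[M]$ over all populations with $N$ individuals, $C$ cases and $\eps$-Cluster Similarity at most $k$.

In Theorem~\ref{thm:hadamard}, every case has its own outliers. With many more cases than individuals, the outliers must be shared, and eventually a case is drawn whose outliers are all gone. The next lemma says how soon this happens. Its proof adapts the method of totally disguised items from group testing, due to Aldridge~\cite{aldridge} and developed by Coja-Oghlan et al.~\cite{coja} and by Bay, Price and Scarlett~\cite{bay}.

\begin{lemma}\label{lem:cover}
Let $N$ be sufficiently large. Put $m\ge5N$ subsets of an $N$-element set, not necessarily distinct, in uniformly random order. With probability at least $1/2$, one of the first $\lceil21N/\ln N\rceil$ sets is contained in the union of its predecessors.
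\end{lemma}
\begin{proof}
By conditioning on which sets occupy the first $5N$ positions, we may assume $m=5N$. Generate the order by giving the sets independent uniform times in $[0,1]$. Let $p=2/\ln N$ and $\Delta=\lceil\ln^2N\rceil$. A set is \emph{early} if its time is at most $p$. An element is \emph{light} if it lies in at most $\Delta$ sets. With probability at least $1-Ne^{-p\Delta}\ge1-1/N$, every element that is not light lies in an early set. By Hoeffding's inequality, with probability $1-o(1)$ at most $21N/\ln N$ sets have time at most $2p$. So it suffices to find, with probability $1-o(1)$, a set with time in $(p,2p]$ whose light elements all lie in early sets.

Call a set \emph{small} if it has at most $\Delta$ light elements. There are at most $N\Delta$ incidences between sets and light elements, so at least $4N$ sets are small. For a light element $u$, let $d_u$ be the number of small sets containing it. For a small set $S$, let $w(S)$ be the sum of $1/d_u$ over its light elements. These weights add up to at most $N$. Hence at least $2N$ small sets satisfy $w(S)\le1/2$, and we call them \emph{good}. All light elements of a good set have $d_u\ge2$.

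For a good set $S$, let $\mathcal E_S$ be the event that its time is in $(p,2p]$ and that each of its light elements lies in another small set that is early. For $x>0$ we have $-\ln(1-e^{-x})\le1/(e^x-1)\le1/x$. So Harris' inequality gives
\[
\Pr[\mathcal E_S]\ge p\prod_{\text{light }u\in S}\big(1-e^{-p(d_u-1)}\big)\ge p\,e^{-2w(S)/p}\ge p\,N^{-1/2}.
\]
Let $\Gamma(S)$ consist of $S$ and the small sets that share a light element with $S$. The event $\mathcal E_S$ depends only on the times of the sets in $\Gamma(S)$. Since $|\Gamma(S)|\le\Delta^2$ for every small $S$, each $\Gamma(S)$ intersects $\Gamma(S')$ for at most $\Delta^4$ small sets $S'$. Thus we can greedily choose at least $2N/\Delta^4$ good sets with disjoint $\Gamma(S)$. Their events are independent, and the probability that none occurs is at most $\exp(-2p\sqrt N/\Delta^4)=o(1)$.
\end{proof}

\begin{theorem}\label{thm:below}
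Fix $\eps_0\in[1/4,1/2)$, and let $N$ be sufficiently large in terms of $\eps_0$. Let $0<\eps\le\eps_0$, $2\le k\le N$ and $C\ge m_0:=(1/2-\eps_0)^{-2}\ln N$.
\begin{enumerate}
\item[(a)] If $\eps C\le N/40$, then $W=\Theta(NC)$.
\item[(b)] If $\eps C\ge20N$, then $\displaystyle W=\Theta\Big(\frac{N^2}{\eps\ln N}+(k-2)C\Big)$.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Let $h=\lfloor N/2\rfloor$ and $m=\lceil\max\{\eps C/\eps_0,m_0\}\rceil\le C$. For $h$ uniformly random vectors in $\{0,1\}^m$, the probability that some Hamming distance lies outside $[\eps_0m,(1-\eps_0)m]$ is at most $h^2e^{-2(1/2-\eps_0)^2m}<1$. Fix vectors for which this does not happen. For any sets $S_c$, the paired population then has $\eps$-Cluster Similarity $2$.

If $N$ is odd, we add an individual with loss $4$ on all cases. It is far from all others, and Lemma~\ref{lem:paired}(b) remains valid. Indeed, an inactive first case has tolerance $0$ and removes only the new individual. An active first case with $|S_c|\le h/4$ removes it together with the pairs in $S_c$, by Lemma~\ref{lem:stall}.

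In case (a) we have $m\le N/10+1\le h/4$. With $S_c=\{c\}$, every order of the active cases is fresh, so $M\ge3hC/2$. Together with $M\le NC$, this proves (a).

Now let $\eps C>N/40$, so that $N/20\le m\le5\eps C-1$. Let $g=\lceil\log_2h\rceil$ and $\ell=\lfloor h/(4g)\rfloor\le m$. Let each $S_c$ consist of $g$ independent uniform samples from $[h]$. Any $\ell$ of the sets cover at most $h/4$ elements. So each of the first $\ell$ sets in the random order is covered by its predecessors with probability at most $4^{-g}\le h^{-2}$. By averaging, we can fix the sets so that the first $\ell$ of them form a fresh sequence with probability at least $1/2$. The position of the $\ell$-th active case is independent of the relative order of the active cases, and it has mean $\ell(C+1)/(m+1)\ge\ell/(5\eps)$. Hence
\begin{equation}\label{eq:lower}
E[M]\ge\frac12\cdot\frac{3h}2\cdot\frac{\ell}{5\eps}=\Omega\Big(\frac{N^2}{\eps\ln N}\Big).
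\end{equation}

For $k\ge3$, the other term comes from the cluster example in~\cite[Section~2.1]{hll}. Let $\Pop=[N]$, and fix a case $c^*$. Individual $i<k$ has loss $i$ on $c^*$ and loss $0$ elsewhere. Individual $i\ge k$ has loss $i$ everywhere. The $\eps$-Cluster Similarity is at most $k$, and the first $k-1$ individuals survive until $c^*$ is drawn. So $E[M]\ge(k-1)C/2$.

\medskip\noindent\emph{Upper bound in (b).} By Lemma~\ref{lem:step}(a), every used case that separates two members of the current pool has removed at least one individual. There are thus fewer than $N$ such cases. Hence every far pair in the pool is separated by at least $\eps C-N\ge\eps C/2$ unused cases.

Steps with pool size at most $2k-3$ occur only if $k\ge3$, and they cost at most $3(k-2)C$ evaluations in total. We divide the run into rounds, and start a new round as long as the selection has not ended and the pool has size at least $2k-2$. Let $\lambda=\lceil21N/\ln N\rceil$. We will show that, given the history, the expected cost of a round is at most $64\lambda/\eps$ times the expected number of individuals that it removes. There are at most $C$ rounds, and together they remove fewer than $N$ individuals. Summing over the rounds then gives
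\[
E[M]\le 64\lambda N/\eps+3(k-2)C .
\]

Consider a round that starts with a pool $P$ of size $n\ge2k-2$. As in~\cite{hll}, greedily choose disjoint far pairs in $P$ until at most $k-1$ individuals are left. The number $\nu$ of pairs satisfies $n/4\le\nu\le n/2$. Call an unused case $c$ a \emph{trap} if $\MAD(P,c)>0$ and $s(P,c)<n/8$. This notion refers to $P$ throughout the round.

Suppose first that there are fewer than $\eps C/4$ traps. Then the round consists of a single step, which costs $n$. An unused case $c$ that is not a trap separates at most $4s(P,c)$ of the chosen pairs. Indeed, if $\MAD(P,c)=0$, then each separated pair loses a member, and otherwise $s(P,c)\ge n/8\ge\nu/4$. Each chosen pair is separated by at least $\eps C/4$ such cases. Hence the step removes at least $\eps\nu/16\ge\eps n/64$ individuals in expectation, which suffices.

Suppose now that there are $m'\ge\eps C/4\ge5N$ traps. Then the round lasts until $\lambda$ traps have been processed or the selection ends. It has at most $\lambda(C+1)/(m'+1)\le4\lambda/\eps$ steps in expectation, so its expected cost is at most $4\lambda n/\eps$. It remains to show that it removes at least $n/8$ individuals with probability at least $1/2$.

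For a trap $c$, let $a_c<\mu_c$ be the minimum and the median of its losses on $P$, and let $U_c=\{u\in P\mid L(u,c)>\mu_c\}$. By Lemma~\ref{lem:step}(b), we have $|U_c|=s(P,c)<n/8$, and each of $a_c$ and $\mu_c$ is the loss of more than $3n/8$ members of $P$. Draw the order of all unused cases in advance. By Lemma~\ref{lem:cover}, with probability at least $1/2$ there is a trap $c^*$ among the first $\lambda$ traps such that $U_{c^*}$ is covered by the sets $U_c$ of the earlier traps.

Assume that this happens, but that the round removes fewer than $n/8$ individuals. Then the pool always has size above $7n/8>1$, so all $\lambda$ traps are processed. When a trap $c$ is processed, less than half of the pool has loss above $\mu_c$. So the current median is at most $\mu_c$, and by Lemma~\ref{lem:step}(a) no member of $U_c$ survives. Consequently, the pool is disjoint from $U_{c^*}$ when $c^*$ is drawn. Its losses on $c^*$ lie in $[a_{c^*},\mu_{c^*}]$, and each endpoint is the loss of more than $n/4$ of its members. By Lemma~\ref{lem:step}(a), those with loss $\mu_{c^*}$ are all removed, a contradiction.
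\end{proof}

So the worst case is not monotone in the number of training cases. For fixed $\eps<1/2$ and $k=2$, it is $\Theta(N^2)$ at $C=\lfloor N/(40\eps)\rfloor$, but only $\Theta(N^2/\log N)$ for all $C\ge20N/\eps$. In the window $N/40<\eps C<20N$ we determine $W$ only up to a logarithmic factor: by~\eqref{eq:lower}, it lies between $\Omega(NC/\log N)$ and $NC$.

\section{The Worst Case Above the Threshold}

The bound $16N/\gamma+k^{\lceil1/\gamma\rceil}C$ deteriorates as $\gamma\to0$, and its second term comes from a Ramsey argument. We show that neither effect can be avoided.

We need binary codes in which all small subsets contain a pair at relative distance above $1/2$. Such codes are close relatives of the graphs with small vector chromatic number and small independence number of Feige, Langberg and Schechtman~\cite{fls}. We follow their idea of sampling from a geometric graph, and control the independent sets by the method of Kleitman and Winston~\cite{kw}.

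The proof uses the forward and reverse hypercontractive inequalities, see~\cite{mossel} and~\cite[Section~10.1]{odonnell}, in the following form. Let $0\le\rho<1$, and let $(x,y)$ be a random pair in $\{-1,1\}^d$ with density $\prod_i(1+\rho x_iy_i)$ relative to the uniform distribution. If $A,B\subseteq\{-1,1\}^d$ both have uniform measure $\alpha$, then
\begin{equation}\label{eq:hyper}
\alpha^{2/(1-\rho)}\le\Pr[x\in A,\ y\in B]\le\alpha^{2/(1+\rho)}.
\end{equation}

\begin{lemma}\label{lem:code}
Fix $0<\gamma\le1/100$. For all large $d$ there are $h=\lfloor e^{\gamma d}\rfloor$ points in $\{-1,1\}^d$, no two equal or opposite, and an integer $j=O(d^2e^{1008\gamma^2d})$, such that any $j$ of the points include two at Hamming distance at least $(1/2+2\gamma)d$.
\end{lemma}
\begin{proof}
Call $x,y\in\{-1,1\}^d$ \emph{adjacent} if $\langle x,y\rangle\le-4\gamma d$, which is equivalent to the stated distance. We first show that large sets contain many edges. Let $A$ have measure $\alpha\ge\alpha_0:=e^{-\gamma d}$, and let $Z=-\langle x,y\rangle$ for independent uniform $x,y\in A$. For $\rho=\tanh\theta$, the density above equals $e^{\theta\langle x,y\rangle}/(\cosh\theta)^d$. So~\eqref{eq:hyper} with $B=-A$ gives
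\[
(\cosh\theta)^d\,\alpha^{e^{2\theta}-1}\le E[e^{\theta Z}]\le(\cosh\theta)^d\,\alpha^{-(1-e^{-2\theta})}.
\]
The left side is at least $\exp((\theta^2/3-3\theta\gamma)d)$ for $0\le\theta\le1/4$. The right side is at most $\exp((\theta^2/2+2\theta\gamma)d)$ for all $\theta\ge0$. For $Y=e^{24\gamma Z}$ this yields $E[Y]\ge e^{120\gamma^2d}$ and $E[Y^2]\le e^{1248\gamma^2d}$. By the Paley--Zygmund inequality,
\[
\Pr\big[Y\ge E[Y]/2\big]\ge\frac{E[Y]^2}{4E[Y^2]}\ge\beta:=\tfrac14e^{-1008\gamma^2d}.
\]
On this event $Z\ge5\gamma d-(\ln2)/(24\gamma)\ge4\gamma d$. Hence some point of $A$ has at least $\beta|A|$ neighbors in $A$.

Let $I$ be an independent set. Start with $A=\{-1,1\}^d$ and $F=\emptyset$, and repeat the following while $A$ has measure at least $\alpha_0$. Take a point $v\in A$ with the most neighbors in $A$, breaking ties by a fixed order, and delete it from $A$. If $v\in I$, also delete its neighbors and add $v$ to $F$. In the end $I\subseteq F\cup A$. Each addition to $F$ deletes at least a $\beta$-fraction of $A$, so $|F|\le f:=1+\gamma d/\beta$. The final set $A$ is determined by $F$, since running the procedure with $F$ in place of $I$ gives the same result. Thus every independent set lies in one of at most $2^{(d+1)f}$ sets $F\cup A$. Each of these has measure at most $\alpha_0+f2^{-d}\le2\alpha_0$, because $1008\gamma^2+\gamma<\ln2$.

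Now sample $h$ points independently and uniformly, and let $j=\lceil(d+1)f\rceil$. A given set of measure at most $2\alpha_0$ receives $j$ or more samples with probability at most $(2\alpha_0h)^j/j!\le2^j/j!\le4^{-j}$. So with probability at least $1-2^{-j}$, no $j$ samples are independent in the graph. Two samples are equal or opposite with probability at most $h^22^{-d}=o(1)$.
\end{proof}

\begin{theorem}\label{thm:above}
For dynamic $\epsilon$-lexicase selection, there are populations of arbitrarily large size $N$ of each of the following kinds.
\begin{enumerate}
\item[(a)] For fixed $0<\gamma\le1/32$: the $(1/2+\gamma)$-Cluster Similarity is $2$, $C=\lceil\gamma^{-2}\ln N\rceil$, and $E[M]\ge N/(256\gamma)$.
\item[(b)] For fixed $0<\gamma\le1/100$: the $(1/2+\gamma)$-Cluster Similarity is at most $N^{1100\gamma}$, $C=\lfloor N/8\rfloor$, and $M\ge3NC/4$ in every run.
\item[(c)] For fixed $0<\eps<1$: the $\eps$-Cluster Similarity is at most $N^{H(\eps/2)+o(1)}$, where $H$ is the binary entropy function, $C=\Theta(N)$, and $M\ge3NC/4$ in every run.
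\end{enumerate}
\end{theorem}
\begin{proof}
All three are paired populations with $N=2h$ and $m=C$.

(a) Choose the vectors uniformly at random, and put each $i$ into each $S_c$ independently with probability $p=4\gamma$. The two members of a pair have distance $C$. Two individuals from different pairs are separated by each case independently with probability $1/2+p(1-p)\ge1/2+3\gamma$. By Hoeffding's inequality, they fail to be far with probability at most $e^{-8\gamma^2C}\le N^{-8}$. So all individuals are pairwise far with probability $1-o(1)$.

Let $\ell=\lfloor1/(32\gamma)\rfloor\ge1/(64\gamma)$. The union of the first $\ell$ sets has expected size at most $h/8$, so it has size at most $h/4$ with probability at least $1/2$. If the predecessors of a set cover at most $h/4$ elements, then the set has no new element with probability at most $(1-p)^{3h/4}=o(1)$. Hence the first $\ell$ sets form a fresh sequence with probability at least $1/2-o(1)$. By averaging, there is a population with Cluster Similarity $2$ for which this probability is at least $1/3$. Lemma~\ref{lem:paired} gives $E[M]\ge\frac13\cdot\frac{3N}4\cdot\ell\ge N/(256\gamma)$.

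(b) Take the points of Lemma~\ref{lem:code}, written with entries $0$ and $1$, and repeat their coordinates cyclically up to length $C=\lfloor h/4\rfloor$. Let $S_c=\{c\}$. There are no duplicates. Among any $2j$ individuals, $j$ have the same $\sigma$, and two of these have distance at least $(1/2+2\gamma)(C-d)\ge(1/2+\gamma)C$. For large $d$ we have $2j\le N^{1100\gamma}$. Every order of the cases is fresh, so $M\ge3NC/4$.

(c) Take one point from each of the $h=2^{d-1}$ complementary pairs in $\{0,1\}^d$, so that the individuals correspond to all points of the cube. Repeat each coordinate $\lfloor h/(4d)\rfloor$ times, and let $S_c=\{c\}$. Again every order is fresh. A set of individuals without a far pair has diameter less than $\eps d$ in the cube. Kleitman's theorem~\cite{kleitman} states that a subset of $\{0,1\}^d$ of diameter at most $2t<d$ has at most $\sum_{i\le t}\binom di$ elements. For $t=\lceil\eps d/2\rceil$ this is $N^{H(\eps/2)+o(1)}$.
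\end{proof}

In part (a), the second term of our upper bound is only $O(\log N)$, so the first term is tight up to an absolute constant. For the second term, suppose that a bound $E[M]=O(N+k^\kappa C)$ holds for some fixed $\eps<1$, with a hidden constant that may depend on $\eps$. Part (c) forces $\kappa\ge1/H(\eps/2)>1$. If $\eps=1/2+\gamma$ with $\gamma\le1/100$, then part (b) forces $\kappa\ge1/(1100\gamma)$. So the best exponent is $\Theta(1/\gamma)$ as $\gamma\to0$.

\section{Discussion}

The slow populations for the dynamic variant all have many exactly tied losses, and this is necessary. Suppose that on each case no loss value is shared by more than $j$ individuals. By Lemma~\ref{lem:step}(b), every pool of size at least $4j$ then loses at least a quarter of its members in each step. (If the tolerance is $0$, at most $j$ survive.) Hence $M\le4N+4jC$, with no further assumption on diversity. Our lower bounds therefore concern integer-valued, rounded or clipped losses rather than generic real ones.

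The exact pairing, on the other hand, is not needed for superlinear running time. Independent losses already suffice.

\begin{proposition}
Fix $\eps<1/2$. Let $C=N$ and $p=2\sqrt{(\ln N)/N}$. Let all losses be independent, equal to $2$ with probability $p$, and otherwise uniform in $\{0,1\}$. With probability $1-o(1)$, the $\eps$-Cluster Similarity is $2$ and the dynamic variant has $M=\Omega(N^{3/2}/\sqrt{\log N})$.
\end{proposition}
\begin{proof}
For large $N$, each case separates two given individuals with probability at least $1/2$. The first claim follows by Hoeffding's inequality and a union bound. For the second, reveal the losses of a case only when it is drawn. Suppose that the pool has size $n\ge N/2$. Except with probability $3e^{-p^2n/2}\le3/N$, each of the three loss groups exceeds its expected size by less than $pn/2$. Then Lemma~\ref{lem:stall} applies, and fewer than $3pN/2$ individuals are removed. So with probability at least $1-1/(pN)$, the pool has size at least $N/2$ during the first $\lfloor1/(3p)\rfloor$ steps.
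\end{proof}

In the experiments of~\cite{hll} with plain lexicase selection, the best value of $\eps$ was $0.29$ on average. Our results show that measuring a low Cluster Similarity at such values does not certify a linear running time for the dynamic variant. They do not show that evolved populations are slow, which is an empirical question that we have not studied. If a guarantee is wanted, the strict variant provides one for every $\eps$. It can change the selection probabilities, but only through steps in which a loss lies exactly on the boundary of a positive tolerance.

\section{Conclusions}

For fixed $\eps$, bounded $\eps$-Cluster Similarity guarantees a linear expected running time of dynamic $\epsilon$-lexicase selection exactly when $\eps>1/2$. For the semi-dynamic variant with tolerances at most $\tau$ and $\delta$-distance, it does so exactly when $\eps>1-1/(\lfloor\tau/\delta\rfloor+1)$. In both cases, the threshold is determined by how many pairwise separated groups can pass a training case together while few individuals are removed.

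Some finer questions remain open. We do not know where in the window $N/40<\eps C<20N$ the worst case loses its logarithmic factor, nor the exact exponent of $k$ for a given $\eps>1/2$. It would also be useful to know the width of other tolerance rules, such as the minimum variance threshold~\cite{aldeia}, since any bound on it gives a running time guarantee through Theorem~\ref{thm:upper}.

\end{document}
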